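# A near-linear FPTAS for half-products minimization, with a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erel and Ghosh gave an $O(n^2/\varepsilon)$ fully polynomial time approximation scheme (FPTAS) for minimizing a half-product of $n$ binary variables. We give a deterministic FPTAS that runs in $\tilde O(n/\sqrt\varepsilon)$ time, where $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the coefficients. Under the Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered. The same running time holds for a half-product plus a constant, provided that the sum can be written in a certain form with nonnegative coefficients. This covers positive half-products and several scheduling problems.

*Keywords:* Quadratic pseudo-boolean functions; Dynamic programming; Approximation scheme; Conditional lower bound

## 1. Introduction

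Let $p_i,q_i,r_i$, $1\le i\le n$, be nonnegative integers. The half-product (HP) with these coefficients is
$$f(\mathbf x)=-\sum_i p_ix_i+\sum_{i<j}q_ir_jx_ix_j,\qquad \mathbf x\in\{0,1\}^n .$$
Let $\mathbf x^*$ minimize $f$, and let $0<\varepsilon\le1$. An assignment $\mathbf x$ is *$\varepsilon$-approximate* if $f(\mathbf x)-f(\mathbf x^*)\le\varepsilon|f(\mathbf x^*)|$. Following Erel and Ghosh [5], we call this problem $f$-minimization. The corresponding problem for $h=f+K$, with $K$ a constant, is $h$-minimization.

We write $g=-f$, $g^*=g(\mathbf x^*)$ and $P=\sum_ip_i$. We may assume that $P>0$, so that $1\le g^*\le P$, and that $1/\varepsilon$ is an integer. Let $L=\log_2(M/\varepsilon)$, where $M$ is $n+2$ plus the sum of all coefficients. Throughout, $\tilde O$ hides a fixed power of $L$.

Badics and Boros [3] proved that $f$-minimization is NP-hard and gave an $O(n^2\log(\sum_iq_i)/\varepsilon)$ FPTAS. Kubiak [11] obtained $O(n^2/\varepsilon)$ for ordered symmetric half-products, and Erel and Ghosh [5, Theorem 2] obtained this bound for all half-products. We know of no faster scheme for the general problem. Kellerer and Strusevich [10] survey the area.

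Scheduling problems usually lead to $h$-minimization [7], and the constant $K$ can destroy a relative error guarantee. Janiak et al. [6] gave an FPTAS for *positive* half-products, those with $K\ge P$. Erel and Ghosh [5, Theorem 6] gave an $O(n^2\log(\varepsilon K)/\varepsilon)$ scheme under a monotonicity assumption on partial costs. Kellerer and Strusevich [9] reached $O(n^2/\varepsilon)$ for positive convex half-products.

The scheme of [5] allows a relative error of $\varepsilon/n$ at each of the $n$ stages of a dynamic program (DP), and so keeps $O(n/\varepsilon)$ states. We make two savings. First, the value function of the DP is convex, and the number of pieces needed to approximate a convex function grows only as the inverse square root of the tolerance. The latter fact is classical [4,13]. Second, and this is the main step, we simplify convex functions in such a way that the errors of successive stages do not add up. Kellerer et al. [8] achieved this effect for subset sums, by discarding a sum only when it lies between two close sums that are kept. Our proof borrows their use of a witness on each side. A related result, which we do not use, is Ashvinkumar's near-linear approximation algorithm for restricted shortest paths [2].

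Section 2 treats $f$-minimization. The first saving alone gives $O(n^2/\sqrt\varepsilon)$ arithmetic operations, whatever the size of the coefficients (Theorem 1). The two together give $\tilde O(n/\sqrt\varepsilon)$ time (Theorem 2). Under SETH this is tight up to subpolynomial factors when $1/\varepsilon=\Theta(n^\beta)$, for every fixed $\beta\ge1$ (Theorem 3). Section 3 extends the upper bound to $h$-minimization for functions given in nonnegative form (Theorem 4).

## 2. $f$-minimization

### 2.1. DP

The variables after $x_k$ interact with the first $k$ only through $R=\sum_{j>k}r_jx_j$. This number lies between $0$ and $X_k=\sum_{j>k}r_j$. Define
$$g_k(x_1,\dots,x_k;R)=\sum_{i\le k}x_i\Big(p_i-q_i\Big(R+\sum_{i<j\le k}r_jx_j\Big)\Big),$$
and let $V_k(R)$ be its maximum over $x_1,\dots,x_k$.

**Lemma 1.** *We have $V_0=0$, $V_n(0)=g^*$ and*
$$V_k(R)=\max\{V_{k-1}(R),\;V_{k-1}(R+r_k)+p_k-q_kR\}.\tag{1}$$
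*Each $V_k$ is convex, and $0\le V_k(R)\le g^*$ for $R\ge0$.*

**Proof.** The two terms in (1) correspond to $x_k=0$ and $x_k=1$. The function $V_k$ is a maximum of affine functions, one of which is zero. For $R\ge0$, we have $g_k(x_1,\dots,x_k;R)\le g(x_1,\dots,x_k,0,\dots,0)\le g^*$. □

**Theorem 1.** *An $\varepsilon$-approximate solution to $f$-minimization can be found with $O(n^2/\sqrt\varepsilon)$ arithmetic operations.*

**Proof.** A partial assignment defines a line $G-QR$, where $Q=\sum_{i\le k}q_ix_i$. We keep a list of such lines, sorted by $Q$ and always including the zero line. At stage $k$, extend each line in both ways and compute the upper envelope $W$ for $0\le R\le X_k$. This takes time linear in the length of the list.

Number the lines of $W$ from left to right, and let $R_j$ be the right end of the range of line $j$. Put $\eta=\varepsilon W(0)/n$. Keep line 1. After keeping line $a$, keep the first $b>a$ with $(Q_a-Q_b)(R_b-R_a)>\eta$. On its own range, a discarded line exceeds the preceding kept line by at most $\eta$. By (1), the total loss over all stages is at most $\varepsilon g^*$.

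The positive subset sums of the $q_i$ meet at most $2n$ of the intervals $[2^c,2^{c+1})$. To see this, sort the positive $q_i$ increasingly, with prefix sums $s_i$. Every positive subset sum lies in some $[q_i,s_i]$. The part of this interval not covered by its predecessors lies in $[\mu,2\mu]$, where $\mu=\max\{q_i,s_{i-1}\}$.

If consecutive kept lines have $Q_a,Q_b\in[2^c,2^{c+1})$, then $W(R_a)-W(R_b)\ge2^c(R_b-R_a)$. Hence
$$2^{-c}(Q_a-Q_b)\cdot\big(W(R_a)-W(R_b)\big)>\eta .$$
Over all such pairs, the first factors sum to at most $2n$ and the second to at most $W(0)$. By the Cauchy–Schwarz inequality there are $O(n/\sqrt\varepsilon)$ such pairs. There are $O(n)$ other pairs, so each stage keeps $O(n/\sqrt\varepsilon)$ lines. □

### 2.2. Thinning without accumulation of errors

We now approximate $V_k$ from above by a piecewise quadratic function. To each such function we attach lower estimates, which are computed from its values, slopes and curvatures. Thinning will raise the function but will hardly raise the best lower estimate. Since the two are always close, the function cannot drift far from $V_k$.

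From here on, $[u,v]$ denotes an interval of integers. Put $Y=X_0+1$, and fix $\delta=2^m$ with $1\le m=O(L)$. We consider convex functions $\psi$ on $[-1,X+1]$, where $0\le X<Y$. The *curvature* of $\psi$ at $y\in[0,X]$ is
$$\kappa_\psi(y)=\psi(y+1)-2\psi(y)+\psi(y-1)\ge0 .$$
The *size* of $\psi$ is the number of maximal intervals on which $\kappa_\psi$ is constant. We store one quadratic polynomial for each of them.

**The error allowance.** Let $T(t)=t(t+1)/2$ and $\Gamma=36(m+1)^2\delta$. For $0\le c\le m$, $-1\le i\le c$ and $t\ge0$, put
$$w_c=\Big\lfloor\sqrt{2\delta/2^c}\Big\rfloor,\qquad H_{c,i}=3(i+1)w_c,\qquad \chi_{c,i}(t)=\max\{0,\,T(H_{c,i})-T(t)\}.$$
Write an integer $a\in[1,\delta]$ in binary as $a=\sum_{i\in I}2^i$. We call the members of $I$ the *digits* of $a$. With $c=\max I$, define
$$E(a,t)=(c+1)\Gamma+\sum_{i\in I}2^i\chi_{c,i}(t).\tag{2}$$
Set $E(0,t)=0$, and set $E(a,t)=E(\min\{\lfloor a\rfloor,\delta\},t)$ for all other real $a\ge0$. Finally, let $F(a,t)=aT(t)+E(a,t)$. In particular, $F(0,t)=0$.

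**Lemma 2.** *The function $E$ is nondecreasing in its first argument, and $0\le E\le(m+2)\Gamma$. If the integer $a\in[1,\delta]$ has highest digit $c$ and lowest digit $i$, then:*

(a) $E(a,t)-E(a-1,t)\ge2^i\big(\chi_{c,i}(t)-\chi_{c,i-1}(t)\big)\ge0$;

(b) *$F(a,t)$ is nondecreasing in $t$, and constant for $t\le H_{c,i}$;*

(c) *$E(a',t)\le E(a,t)$ whenever $a'<a+2^i$ and $t\ge H_{c,i-1}$.*

**Proof.** The sum in (2) is at most $2^{c+1}H_{c,c}^2\le\Gamma$. This gives the bound on $E$.

If $i<c$, passing from $a$ to $a-1$ replaces digit $i$ by the digits $0,\dots,i-1$. These contribute at most $2^i\chi_{c,i-1}(t)$. If $i=c$, then $E(a-1,t)\le(c+1)\Gamma=E(a,t)-2^i\chi_{c,i}(t)$. This proves (a), and with it the monotonicity of $E$.

Part (b) follows from
$$F(a,t)=(c+1)\Gamma+\sum_{j\in I}2^j\,T(\max\{t,H_{c,j}\}).$$

For (c), we may assume that $a'$ is an integer in $[a,\delta]$. Its digits are those of $a$ and possibly some digits below $i$. The latter contribute nothing when $t\ge H_{c,i-1}$. □

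**The lower estimates.** For $y,z\in[0,X]$, let $t=|z-y|$. Let $y^-$ be the neighbor of $y$ on the side away from $z$ (either neighbor if $t=0$). Define
$$S_\psi(y,z)=\psi(y)+t\big(\psi(y)-\psi(y^-)\big),\qquad B_\psi(y,z)=S_\psi(y,z)-E(\kappa_\psi(y),t).$$
Thus $B_\psi(y,z)$ extends a secant from $y$ to $z$ and subtracts the allowance. By Lemma 2,
$$\psi(z)\le B_\psi(z,z)+(m+2)\Gamma.\tag{3}$$
For a quadratic $C$ of curvature $a$, direct calculation gives $S_C(y,z)=C(z)-aT(t)$. Hence
$$B_C(y,z)=C(z)-F(a,|z-y|).\tag{4}$$

**Lemma 3.** (a) *If $\varphi(y)=\psi(y)$ and $\varphi(y\pm1)\ge\psi(y\pm1)$, then $\kappa_\varphi(y)\ge\kappa_\psi(y)$, and $B_\varphi(y,z)\le B_\psi(y,z)$ for every $z$.*

(b) *If $\varphi(R)=\psi(R+r)+A(R)$ with $A$ affine, then $B_\varphi(y,z)=B_\psi(y+r,z+r)+A(z)$.*

**Proof.** In (a), the inequality for the curvatures and $S_\varphi(y,z)\le S_\psi(y,z)$ are immediate. The claim follows because $E$ is monotone. In (b), an affine term leaves curvatures unchanged and is extended exactly by its secants. □

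**Cells and chords.** Let $\psi$ be integer-valued, and write $\kappa=\kappa_\psi$. An interval $[u,v]\subseteq[0,X]$ is a *cell* if
$$(v-u)\sum_{u<y<v}\kappa(y)\le\delta .$$
Intervals of length one are cells, and so are subintervals of cells.

For $u<v$, the *chord* $C_d$ on $[u,v]$ is the quadratic of curvature $d$ that agrees with $\psi$ at $u$ and $v$. Thus
$$C_d(y)=C_0(y)-d(y-u)(v-y)/2 .$$
We say that $C_d$ *covers* if $C_d\ge\psi$ on $[u,v]$. This holds if $\kappa\ge d$ at all interior points, since $\psi-C_d$ is then convex.

Suppose that $C_d$ covers on a cell with $v-u\ge2$. Comparing the first and last increments of $C_d$ and $\psi$ gives $d(v-u-1)\le\sum_{u<y<v}\kappa(y)$. Therefore $d(v-u)^2\le2\delta$. If $d$ is a positive integer with highest digit $c$, we obtain
$$d\le\delta/2\qquad\text{and}\qquad v-u\le w_c.\tag{5}$$

The following procedure performs a binary search on the curvature in each cell. Every pass removes at most two intervals from each end.

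**Procedure THIN($\psi$):**

*Step 0:* Starting at $0$, cut $[0,X]$ into cells, each as long as possible. Consecutive cells share an endpoint.

*Step 1:* For each cell $[u,v]$, set $a=0$ and do the following for $j=m,m-1,\dots,0$.

- (a) Let $b=a+2^j$. Consider the upper hull of the points $(y,\psi(y)-by^2/2)$, $y\in[u,v]$. If it has no vertex strictly between $u$ and $v$, mark $[u,v]$ as type I and go to the next cell. Otherwise, let $u_1\le v_1$ be the first and last such vertices. Mark $[u,u_1]$ and $[v_1,v]$ as type I.
- (b) If $j=0$, mark $[u_1,v_1]$ as type I and go to the next cell.
- (c) Let $d=a+2^{j-1}$. If $\kappa\ge d$ throughout $[u_1,v_1]$, set $a=d$ and $[u,v]=[u_1,v_1]$. Otherwise, let $u_2\le v_2$ be the first and last points of $[u_1,v_1]$ with $\kappa<d$. Mark $[u_1,u_2]$ and $[v_2,v_1]$ as type II with label $d$, and set $[u,v]=[u_2,v_2]$.

*Step 2:* On each marked interval that has an interior point, replace $\psi$ by a chord $C_d$. For type I, $d$ is the largest integer for which $C_d$ covers. For type II, $d$ is the label. Call the resulting function $\varphi$.

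*Step 3:* Return the function $\hat\psi$ that equals $\varphi+Y^2$ at $-1$ and $0$ and has curvature $\lfloor\kappa_\varphi(y)\rfloor$ at every $y\in[0,X]$.

**Lemma 4.** *Let $\psi$ be convex, of size $s$, with integer values of $O(L)$ bits that vary by at most $D$ on $[0,X]$. Then $\hat\psi$ is convex and integer-valued, $\hat\psi\ge\psi$, and $\hat\psi$ has size $O(L^2(1+\sqrt{D/\delta}))$. THIN takes $\tilde O(s+\sqrt{D/\delta})$ time.*

**Proof.** Every chord used in Step 2 covers and has $d\ge0$. For type I, this is because $C_0$ covers. For type II, it is because $\kappa\ge d$ in the interior. Thus $\varphi\ge\psi$. At an interior point of a chord, $\kappa_\varphi=d$. At every other point $\varphi=\psi$, and $\kappa_\varphi\ge0$ by Lemma 3(a). Since $\varphi$ has integer values at $-1$ and $0$, the function $\hat\psi$ is convex and integer-valued.

The function $\varphi+Y^2-\hat\psi$ vanishes at $-1$ and $0$, and its curvatures lie between $0$ and $1$. Its increments therefore lie between $0$ and $Y$, and its values between $0$ and $Y^2$. Rounding a curvature down does not change $E$. Consequently
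$$\varphi\le\hat\psi\le\varphi+Y^2,\qquad B_{\hat\psi}(y,z)\le B_\varphi(y,z)+2Y^2.\tag{6}$$

We next count the cells. By maximality, each cell except the last satisfies
$$(v-u)\sum_{u<y\le v}\kappa(y)>\delta/2 .$$
Split $[1,X-1]$ into $O(L)$ ranges such that, for some $e$ depending on the range, it has at most $2^e$ points and each of them is at distance at least $2^e$ from both $0$ and $X$. By convexity,
$$\psi(y)-\psi(y-1)\ge-D/y,\qquad \psi(y+1)-\psi(y)\le D/(X-y).$$
So the curvatures in such a range sum to at most $2D/2^e$. By the Cauchy–Schwarz inequality, at most $2\sqrt{D/\delta}$ cells have $[u+1,v]$ inside a given range. There are $O(L)$ other cells. Each cell is the union of $O(m)$ marked intervals, which proves the size bound.

Cell endpoints are found by binary search. The vertex $u_1$ is the last maximizer of the secant slope of $\psi(y)-by^2/2$ from $u$, and $v_1$ is found symmetrically. For a type I interval $[u,v]$ we have $d=\lfloor\alpha\rfloor$, where
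$$\alpha=\min_{u<y<v}\frac{2\,(C_0(y)-\psi(y))}{(y-u)(v-y)}.\tag{7}$$
On one quadratic piece of $\psi$, each of these tasks optimizes a rational function of bounded degree over an integer interval. This takes $\tilde O(1)$ time, by locating its critical points to the nearest integers. Each cell needs $O(m)$ scans of the pieces that meet it, and the time bound follows. □

The next lemma is the heart of the argument. Its error term does not depend on $\delta$, and scaling the objective will make it negligible.

**Lemma 5.** *For all $y,z\in[0,X]$ there is $y'\in[0,X]$ with*
$$B_{\hat\psi}(y,z)\le B_\psi(y',z)+3Y^2 .$$
*It can be found in $\tilde O(1)$ time from the data computed by THIN.*

**Proof.** By (6), it suffices to find $y'$ with $B_\varphi(y,z)\le B_\psi(y',z)+Y^2$. If $y$ is not interior to a marked interval, Lemma 3(a) allows us to take $y'=y$.

Otherwise, $y$ is interior to a marked interval $[y_1,y_2]$ with chord $C=C_d$. By (4),
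$$B_\varphi(y,z)=C(z)-F(d,|z-y|).$$

We first record an *endpoint rule*. Suppose that $z\ge y_2$, that $t=z-y_2$, and that $E(\kappa(y_2),t)\le E(d,t)$. Since $C$ covers and agrees with $\psi$ at $y_2$, we have $S_\psi(y_2,z)\ge S_C(y_2,z)$. Lemma 2(b) then gives
$$B_\psi(y_2,z)\ge C(z)-F(d,t)\ge C(z)-F(d,|z-y|).$$
So $y'=y_2$ works. The same rule applies at $y_1$ when $z\le y_1$.

We also need the following facts, which hold at the start of pass $j$ of Step 1:

- $2^j$ divides $a$, and $a+2^j\le\delta$;
- $\kappa\ge a$ at every interior point of $[u,v]$;
- $\min\{\kappa,\delta\}\le a+2^j$ at $u$ and at $v$.

They hold for $j=m$. The hull vertices $u_1$ and $v_1$ have $\kappa<b$, so both branches of Step 1(c) preserve them.

*Type I.* For an interval marked in Step 1(a), the chord $C_b$ covers and both endpoints have $\min\{\kappa,\delta\}\le b$. For an interval marked in Step 1(b), the chord $C_a$ covers and both endpoints have integer curvature below $a+1$. In either case, $\min\{\kappa,\delta\}\le d$ at both endpoints. The endpoint rule therefore settles $z\le y_1$ and $z\ge y_2$.

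Let $y_1<z<y_2$. Take $y'$ to be a minimizer in (7) for this interval, and put $t=|z-y'|$. The chord $C_\alpha$ covers and agrees with $\psi$ at $y'$. By Lemma 3(a), and because $d=\lfloor\alpha\rfloor$,
$$B_\psi(y',z)\ge C_\alpha(z)-\alpha T(t)-E(d,t)\ge C(z)-F(d,t)-Y^2 .$$
It remains to see that $F(d,t)=F(d,|z-y|)$. This is trivial if $d=0$. Otherwise, both distances are at most $w_c\le H_{c,0}$ by (5), and Lemma 2(b) applies.

*Type II.* Consider the pass in which the interval was marked. By symmetry, assume that $[y_1,y_2]=[v_2,v_1]$. The label $d=a+2^{j-1}$ has lowest digit $i=j-1$. Let $c$ be its highest digit, and write $w=w_c$. We have
$$\kappa(y_1)<d,\qquad\kappa(y_2)<d+2^i,\qquad y_2-y_1\le w .$$

We claim that
$$\sigma:=\sum_{e=u_1}^{v_1}(\kappa(e)-a)\le2^{i+1}w.\tag{8}$$
The increment of $\psi(e)-be^2/2$ into $u_1$ is at least the slope of the first hull edge. Its increment out of $v_1$ is at most the slope of the last hull edge. Hence $\sum_{e=u_1}^{v_1}(\kappa(e)-b)\le0$, which gives $\sigma\le2^{i+1}(v-u)$.

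- If $a>0$, then $a$ also has highest digit $c$, and $C_a$ covers on $[u,v]$. So $v-u\le w$ by (5), and (8) follows.
- If $a=0$, then $c=i$. Since $[u,v]$ is a cell, we also have $\sigma\le\delta/(v-u)$. Multiplying the two bounds gives $\sigma\le2^i\sqrt{2\delta/2^i}\le2^{i+1}w$.

The endpoint rule settles $z\le y_1$. By Lemma 2(c), it also settles $z\ge y_2+H_{c,i-1}$. In the remaining case we take $y'=y_1$. Put $t=z-y_1>0$ and
$$\tau=H_{c,i-1}+w=H_{c,i}-2w .$$
Both $t$ and $|z-y|$ are at most $\tau$.

The increment of $\psi-C$ from $y_2-1$ to $y_2$ is nonnegative. Summing curvatures back to $y_1$, where $\psi=C$, gives
$$\psi(y_1-1)-C(y_1-1)\le\sum_{e=y_1}^{y_2-1}(\kappa(e)-d)\le\sigma .$$
With (8), this yields
$$S_\psi(y_1,z)\ge S_C(y_1,z)-2^{i+1}w\tau.$$
On the other hand, $\kappa(y_1)\le d-1$, so Lemma 2(a) gives
$$E(d,t)-E(\kappa(y_1),t)\ge2^i\big(T(H_{c,i})-T(\tau)\big)\ge2^{i+1}w\tau .$$
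The smaller allowance at $y_1$ thus pays for the smaller slope. We conclude that
$$B_\psi(y_1,z)\ge C(z)-F(d,t)=C(z)-F(d,|z-y|),$$
where the equality is Lemma 2(b).

In all cases, $y'$ is $y$ itself, an endpoint of its marked interval, or the stored minimizer in (7). □

### 2.3. FPTAS

The next procedure takes an integer $U\ge g^*$ and an accuracy $0<\eta\le1$.

**Procedure APX($U,\eta$):**

*Step 0:* Let $\delta=2^m$ be the least power of two that is at least $nY^2+U$. Put $\Delta=(m+3)\Gamma$ and $N=\lceil\Delta/(\eta U)\rceil$. Set $\Psi_0=0$ on $[-1,X_0+1]$.

*Step 1:* For $k=1,\dots,n$, compute on $[-1,X_k+1]$ the function
$$\Phi_k(R)=\max\{\Psi_{k-1}(R),\;\Psi_{k-1}(R+r_k)+N(p_k-q_kR)\},\tag{9}$$
and set $\Psi_k=\mathrm{THIN}(\Phi_k)$.

*Step 2:* Set $y=z=0$. For $k=n,\dots,1$:

- (a) Obtain $y'$ from Lemma 5, applied to $\Phi_k$, $y$ and $z$.
- (b) Set $x_k=0$ if the first term of (9) attains the maximum at $y'$, and $x_k=1$ otherwise.
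- (c) Replace $(y,z)$ by $(y'+r_kx_k,\;z+r_kx_k)$.

*Step 3:* Return $\mathbf x$.

**Theorem 2.** *There is a deterministic FPTAS for $f$-minimization that runs in $\tilde O(n/\sqrt\varepsilon)$ time.*

**Proof.** We first show that APX($U,\eta$) returns an assignment with $g(\mathbf x)\ge g^*-\eta U$. By induction and Lemma 4, the functions $\Phi_k$ and $\Psi_k$ are convex and integer-valued, and $NV_k\le\Phi_k\le\Psi_k$.

By Lemmas 5 and 3, one iteration of Step 2 satisfies
$$B_{\Psi_k}(y,z)\le B_{\Psi_{k-1}}(y'+r_kx_k,\;z+r_kx_k)+Nx_k(p_k-q_kz)+3Y^2 .$$
The new points lie in $[0,X_{k-1}]$. Suppose that we start Step 2 at any stage $k$ with $y=z=R\in[0,X_k]$. Sum these inequalities, and use $B_{\Psi_0}=0$, (3) and $3nY^2\le\Gamma$. The assignment produced satisfies
$$NV_k(R)\le\Psi_k(R)\le Ng_k(x_1,\dots,x_k;R)+\Delta\le NV_k(R)+\Delta.\tag{10}$$
For $k=n$ and $R=0$, this gives $g(\mathbf x)\ge g^*-\Delta/N\ge g^*-\eta U$.

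We now bound the running time, for $U\le2P$ and $\eta=\varepsilon/4$. By (10) and Lemma 1, $\Phi_k$ varies on $[0,X_k]$ by at most $D=NU+\Delta\le3\Delta/\eta$. Thus $D/\delta=O(L^3/\varepsilon)$. The values of $\Psi_k$ are nonnegative, and thinning raises their maximum by at most $Y^2$, so they have $O(L)$ bits. By Lemma 4, every $\Psi_k$ has size $\tilde O(1/\sqrt\varepsilon)$.

Two distinct quadratics cross at most twice. Hence (9) increases the size by only a constant factor, and it can be computed by merging the two lists of pieces. APX therefore takes $\tilde O(n/\sqrt\varepsilon)$ time.

It remains to choose $U$. Start with the least power of two that is at least $P$, and run APX($U,\varepsilon/4$). If $g(\mathbf x)\ge U/4$, the error is at most $\varepsilon U/4\le\varepsilon g^*$, and we stop. Otherwise $g^*<U/2$, so we halve $U$ and repeat. Since $g^*\ge1$, there are $O(L)$ runs. □

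### 2.4. Lower bound

We use the direct-OR theorem of Abboud et al. [1]:

*Assume SETH. For all $\gamma,\zeta>0$ there is $c>0$ such that the following problem has no $O(J^{1+\gamma-\zeta})$ time algorithm. Given $J$ instances of Subset Sum, each with target $O(J^\gamma)$ and at most $c\log J$ numbers, decide whether at least one of them is solvable.*

Encoding a single Subset Sum instance by a squared penalty is standard. The order of the variables in an HP lets us combine $J$ instances while adding only $O(J)$ to the optimum.

**Theorem 3.** *Assume SETH, and fix $\beta\ge1$ and $\xi>0$. No algorithm finds $\varepsilon$-approximate solutions to $f$-minimization in $O((n/\sqrt\varepsilon)^{1-\xi})$ time. This holds even if $1/\varepsilon=\Theta(n^\beta)$ and the coefficients are polynomially bounded in $n$.*

**Proof.** Put $\gamma=\beta/2$, and take $J$ instances as above, with targets $\theta_1,\dots,\theta_J$. We may assume that their numbers are positive and do not exceed the respective targets. Let $Z=2+\max_s\theta_s$. For $s=1,\dots,J$ in turn, create the following items in the order shown. Item $i$ has a weight $\omega_i\ge1$ and a bonus $b_i$.

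- An *opener*, with weight $1$ and bonus $s$.
- For each number of instance $s$, an item with that weight and bonus $0$.
- A *closer*, with weight $Z-1-\theta_s$ and bonus $J+1-s$.

Set $p_i=2Z\omega_i-\omega_i^2+b_i$, $q_i=2\omega_i$ and $r_i=\omega_i$. Then add $J+1$ to $r_i$ for every opener and to $q_i$ for every closer. Expanding the square gives
$$g(\mathbf x)=Z^2-\Big(Z-\sum_i\omega_ix_i\Big)^2+\sum_ib_ix_i-\Pi,\qquad \Pi=\sum_{i<j}(q_ir_j-2\omega_i\omega_j)x_ix_j .$$

Call a selected opener *misplaced* if it is not the first selected item, and a selected closer *misplaced* if it is not the last. Then $\Pi$ is at least $J+1$ times the number of misplaced items, and $\Pi=0$ if there are none. Every bonus is at most $J$, so a misplaced item costs more than its bonus.

If the selection begins with opener $s$ and ends with closer $s'$, then $s'\ge s$, and their bonuses sum to $J+1-(s'-s)$. It follows that $\sum_ib_ix_i-\Pi\le J+1$. Equality holds exactly when the selection consists of the opener, the closer and some numbers of a single instance $s$. For such a selection, the square vanishes exactly when these numbers sum to $\theta_s$.

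Thus $g^*\le Z^2+J+1$, with equality if and only if some instance is solvable. We have $2J\le n=O(J\log J)$ and $Z^2+J+1=O(n^\beta)$. So we can choose $1/\varepsilon=\Theta(n^\beta)$ with $\varepsilon g^*<1$, and then every $\varepsilon$-approximate solution is optimal. The assumed algorithm would decide the problem in $\tilde O(J+J^{(1+\gamma)(1-\xi)})$ time, contradicting the direct-OR theorem. □

In particular, under SETH a running time $\tilde O(n^a\varepsilon^{-c})$ requires $c\ge1/2$, as is seen by taking $\beta$ large. It also requires $a\ge1$, because the input must be read. Theorem 2 attains both values.

### 2.5. $h$-minimization via $f$-minimization

Suppose that $|f(\mathbf x^*)|\le\alpha|h(\mathbf x^*)|$ for a known $\alpha\ge1$. Then an $(\varepsilon/\alpha)$-approximate solution for $f$ is $\varepsilon$-approximate for $h$; see [12] and [5, Theorem 3]. Theorem 2 finds such a solution in $\tilde O(n\sqrt{\alpha/\varepsilon})$ time, with $\log\alpha$ included in $L$.

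For the completion time variance problem, one may take $\alpha=3$ [12]. Given its HP representation, we therefore obtain an $\tilde O(n/\sqrt\varepsilon)$ FPTAS, compared with $O(n^2/\varepsilon)$ in [5,12].

### 2.6. Remarks

1. The bound in Theorem 2 depends polylogarithmically on the coefficients. The operation count in Theorem 1 does not, and it improves on $O(n^2/\varepsilon)$ for coefficients of any size.

2. A run with $\varepsilon=1/2$ determines $g^*$ within a factor of two. A second run with $\varepsilon=\Theta(1/g^*)$ and $\varepsilon g^*<1$ then solves $f$-minimization exactly, in $\tilde O(n\sqrt{g^*})$ time.

3. Theorem 3 does not exclude faster schemes when $n$ is much larger than $1/\varepsilon$. With $\beta=1$, it does exclude a running time of $\tilde O(n+\varepsilon^{-c})$ for every $c<3/2$, under SETH.

## 3. $h$-minimization

For arbitrary $K$, it is NP-hard to decide whether $h(\mathbf x^*)\le0$ [3,5], so some restriction is needed. Write $\bar x_i=1-x_i$. We say that $h$ is in *nonnegative form* if it is given as
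$$h(\mathbf x)=\sum_i(a_ix_i+b_i\bar x_i)+\sum_{i<j}r_j\big(\lambda_ix_ix_j+\mu_i\bar x_i\bar x_j\big),\tag{11}$$
with nonnegative integer coefficients. In this section, $L$ refers to these coefficients, and $h^*$ denotes the minimum of $h$.

A nonnegative constant can be included by adding it to both $a_1$ and $b_1$. Every positive HP has this form, since
$$h(\mathbf x)=(K-P)+\sum_ip_i\bar x_i+\sum_{i<j}q_ir_jx_ix_j .$$
No convexity of $h$ is assumed.

### 3.1. DP

For $R=\sum_{j>k}r_jx_j$, the terms of (11) with $i=k$ sum to $-A_k^{x_k}(R)$, where
$$A_k^0(R)=-b_k-\mu_k(X_k-R),\qquad A_k^1(R)=-a_k-\lambda_kR .$$
Both functions are affine, and both are nonpositive on $[0,X_k]$.

Given a positive integer $U\ge2h^*$, put $V_0=0$ and replace (1) by
$$V_k(R)=\max\{V_{k-1}(R)+A_k^0(R),\;V_{k-1}(R+r_k)+A_k^1(R),\;-U\}.\tag{12}$$
Each $V_k$ is convex and lies between $-U$ and $0$ on $[0,X_k]$. A sequence of choices in (12) that ends with the third term has value at most $-U$. Hence $V_n(0)=-h^*$.

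### 3.2. FPTAS

**Theorem 4.** *For $h$ in nonnegative form, an assignment with $h(\mathbf x)\le(1+\varepsilon)h^*$ can be found deterministically in $\tilde O(n/\sqrt\varepsilon)$ time.*

**Proof.** Run APX($U,\varepsilon/8$), with (9) replaced by the recursion (12) scaled by $N$. Step 2 now chooses among three terms. If it chooses the constant term, it stops, and Lemma 3(a) bounds $B_{\Phi_k}(y',z)$ by $-NU$.

The proof of (10) then gives
$$NV_k(R)\le\Psi_k(R)\le N\nu+\Delta\le NV_k(R)+\Delta,$$
where $\nu$ is the value of the sequence of choices made in Step 2. As before, $\Phi_k$ varies by at most $NU+\Delta$ on $[0,X_k]$. All values are at least $-NU$, and the running time analysis is unchanged.

For $k=n$ and $R=0$, we get $\nu\ge-h^*-\varepsilon U/8>-U$. So the constant term is never chosen, and we obtain a full assignment with $h(\mathbf x)\le h^*+\varepsilon U/8$.

Start with the least power of two $U\ge2h(\mathbf 0)+2$. If a run returns $h(\mathbf x)=0$, this solution is optimal. If $1\le h(\mathbf x)\le U/4$, halve $U$ and repeat; the condition $U\ge2h^*$ is preserved. Otherwise $h^*\ge U/8$, so the error is at most $\varepsilon h^*$, and we stop. There are $O(L)$ runs. □

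We give three applications. Consider jobs with processing times $t_i$ and weights $w_i$, indexed by nondecreasing $t_i/w_i$. The standard formulation [7] of total weighted completion time on two identical machines is
$$h(\mathbf x)=\sum_{i<j}t_iw_j(x_ix_j+\bar x_i\bar x_j)+\sum_it_iw_i .$$
For minimizing $\sum_iw_i|C_i-d|$ on one machine, with completion times $C_i$ and an unrestrictively large common due date $d$, the last sum becomes $\sum_it_iw_i\bar x_i$. Finally, the single-machine problem with controllable processing times studied in [6] is a positive HP. Theorem 4 gives an $\tilde O(n/\sqrt\varepsilon)$ FPTAS for each of the three. Their bounds in [5] are $O(n^2/\varepsilon)$ for the first and a logarithmic factor more for the other two.

## 4. Conclusion

Half-products can be minimized to relative error $\varepsilon$ in $\tilde O(n/\sqrt\varepsilon)$ time, and so can functions in the nonnegative form (11). For half-products, the bound is optimal under SETH, up to subpolynomial factors, when $1/\varepsilon=\Theta(n^\beta)$ with $\beta\ge1$ fixed. The lower bound concerns general half-products, so the individual scheduling problems may admit faster schemes. The best running time when $n$ is much larger than $1/\varepsilon$ also remains open.
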